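# A regret dichotomy for generalized Bayesian reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayesian reinforcement learning replaces the likelihood of a simulator by a proper scoring rule and explores by sampling from the resulting posterior. We determine when this works. Consider well-specified episodic models with a finite-dimensional Lipschitz parametrization, finitely many outcomes per step, and arbitrary state and action spaces. We prove that Thompson sampling from a scoring rule posterior has sublinear Bayesian regret on all such models if and only if the update is exactly Bayes' rule. Every other smooth strictly proper score, and every tempered likelihood, fails on a fixed model with three actions: although the prior is correct, with positive probability the agent never tries the optimal action. Polynomially many posterior samples do not prevent this, nor does tuning the learning rate within a prescribed range.

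We then find the exact price of a repair. Suppose a non-Bayesian posterior is tilted in episode $k$ by $\lambda_k=o(k)$ times the optimal value. Sublinear regret is restored when $\lambda_k/\log k\to\infty$, and it is not restored when $\lambda_k=O(\log k)$. The same threshold holds for the energy score and Lipschitz generative networks with continuous actions.

## 1 Introduction

Model-based reinforcement learning (RL) is increasingly carried out with simulators and generative networks, which can be sampled but have no usable likelihood. Thompson sampling (TS), the standard Bayesian way to explore, needs a posterior. Sinha Roy et al. (2024) proposed to supply one by generalized Bayesian inference (Bissiri et al., 2016; Pacchiardi et al., 2024). They replace the log-likelihood by a prequential scoring rule and optimize the value averaged over several posterior draws, a method they call expected Thompson sampling (ETS). Their justification is a Bernstein–von Mises theorem, which assumes that the data identify the parameter. In RL, however, informative data are exactly what exploration has to deliver.

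The Bayesian guarantees for TS rest on one identity: given the past, the sampled model and the true model have the same law (Osband et al., 2013; Russo and Van Roy, 2014). A generalized posterior loses this identity. Since it still concentrates at the parametric rate, one may hope that the loss affects only constants.

Earlier results leave room for that hope. Tempered posteriors have regret bounds in multi-armed and generalized linear bandits (Jaiswal et al., 2023, 2026). The closest negative result is due to Hamidi and Bayati (2020): Gaussian linear TS with the wrong noise variance can have linear Bayesian regret, up to a horizon exponential in the dimension. Phan et al. (2019) obtain linear regret from approximate posteriors designed adversarially within a divergence ball. McAlinn and Takanashi (2026) characterize when a loss-based update is an ordinary posterior, which does not settle whether other updates can explore.

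A different line of work tilts the posterior towards models of high value (Zhang, 2022; Agarwal and Zhang, 2022). It obtains frequentist bounds for squared and logarithmic losses, with small learning rates and under structural conditions on the model. We show that away from Bayes' rule such optimism is needed even for Bayesian regret under a correct prior, and we determine how much is needed. Our contributions are as follows.

- **Only Bayes' rule explores reliably.** Every other update by a smooth strictly proper score has linear Bayesian regret at all horizons on one fixed, smooth, finite-dimensional, well-specified model (Theorem 5).
- **A general guarantee.** A sublinear tilt that grows faster than $\log k$ gives sublinear regret at every parameter. This holds for any learning rate, any fixed number of draws and arbitrary action spaces, and it covers generative networks fitted by the energy score (Theorem 6).
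- **A dichotomy.** The two results match, and give a necessary and sufficient condition for no-regret learning (Theorem 7).

Section 2 describes the algorithm and gives a simple example of failure. Section 3 constructs the general counterexample. Section 4 gives the guarantee and the dichotomy, and Section 5 concludes. The proofs are in the appendices.

## 2 Model-based RL with a generalized posterior

**Parametric MDP.** An episode has $\tau$ steps and starts from a state drawn from a known law. At the state–action pair $x=(s,a)$ the environment produces an outcome $y\in\mathcal Y$ with law $P_\theta(\cdot\mid x)$. The reward $r(x,y)\in[0,1]$ and the next state are known functions of $(x,y)$. The outcome may, for instance, be the next state itself.

Let $V_\theta^\mu\in[0,1]$ be the expected average reward of a policy $\mu$ over an episode. Let $V_\theta^*=\sup_{\mu\in\Pi}V_\theta^\mu$, where $\Pi$ is a class of Markov policies. If $\mu_k$ is played in episode $k$, the regret at the true parameter $\theta^*$ and the Bayesian regret under the prior $\pi$ are

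$$
\operatorname{Regret}_{\theta^*}(K)=\mathbb E\sum_{k=1}^K\big(V^*_{\theta^*}-V^{\mu_k}_{\theta^*}\big),
\qquad
\operatorname{BR}(K)=\int \operatorname{Regret}_{\theta^*}(K)\,\pi(d\theta^*).
$$

**Scoring rule posterior.** A scoring rule $S(P,y)$ is strictly proper if $Q\mapsto\mathbb E_{y\sim P}S(Q,y)$ is uniquely minimized at $Q=P$. An example is the energy score (Gneiting and Raftery, 2007),

$$
S_E(P,y)=2\,\mathbb E\|X-y\|-\mathbb E\|X-X'\|,\qquad X,X'\sim P\text{ independent}.
$$

Let $\mathcal{PS}_k(\theta)$ be the sum of $S(P_\theta(\cdot\mid x),y)$ over all transitions observed before episode $k$. We consider the posteriors

$$
\pi_k(d\theta)\propto\exp\{-w\,\mathcal{PS}_k(\theta)+\lambda_kV_\theta^*\}\,\pi(d\theta),\tag{1}
$$

with learning rate $w>0$ and tilt $\lambda_k\ge0$. The choice $\lambda_k=0$ is the posterior of Sinha Roy et al. (2024). The tilt is the "feel-good" term of Zhang (2022).

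### 2.1 Expected Thompson sampling

In episode $k$, ETS draws $\theta_1,\dots,\theta_n$ independently from $\pi_k$ and plays a policy in $\Pi$ that maximizes $\frac1n\sum_iV_{\theta_i}^\mu$. We assume that a measurable maximizer exists. The case $n=1$ is TS.

In our negative results $\Pi$ consists of all Markov policies, and we allow *adaptive ETS*. This agent chooses $w_k$, $n_k$ and $\lambda_k$ before each episode as arbitrary functions of the past.

**Example.** Let $\theta=(\sigma,u)$ be uniform on $\{\pm1\}\times[0,1]^d$. Episodes have two steps and a fixed initial state, and the outcome in $\mathbb R^{d+2}$ is the next state.

1. In the first step the agent chooses between two actions. The *safe* action pays $1/2$ and leads to $(u,Z)$, with $Z$ uniform on the unit disc. The *test* action leads to $(0,\dots,0,\sigma)$ and pays $(1+\sigma)/2$.
2. The second step pays nothing. From the state $(v,z)$ it leads to $(u,0)$ if $\sigma=1$, and to $(v,0)$ if $\sigma=-1$.

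Under the safe action both signs give the same law of trajectories. Exact TS therefore tests with probability $1/2$ in each episode until it has tested once, and its Bayesian regret is at most $1/4$.

**Proposition 1.** *Let $0<\delta\le1$, $b\ge0$ and $d>2(b+1)/\delta$. Run adaptive ETS with the energy score, with $w_k\ge ck^{\delta-1}$ and $n_ke^{\lambda_k}\le Ck^b$ for some constants $c,C>0$. Then $\inf_K\operatorname{BR}(K)/K>0$.*

The proof is in Appendix A.1. For fixed $w$ and $n$ and no tilt, $d=3$ suffices whatever the value of $w$. The energy score charges the models with $\sigma=1$ a second time for not knowing $u$, and their mass vanishes before they are tried. This does not contradict the Bernstein–von Mises theorem, because the data that the agent collects never identify $\sigma$.

## 3 Failure of generalized Bayesian model-based RL

The example uses singular transition laws and one particular score. We now show that neither is essential.

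In this section $\mathcal Y$ is finite with $|\mathcal Y|\ge2$, and $\mathcal P$ is the set of strictly positive laws on $\mathcal Y$. A *smooth score* is a strictly proper score on $\mathcal P$ that is twice continuously differentiable in $P$. We call the pair $(S,w)$ *Bayesian* if

$$
wS(P,y)=-\log P(y)+c(y)
$$

for some function $c$. The models satisfy the following assumptions.

**A1** The parameter space $\Theta\subset\mathbb R^p$ is compact. For some $c>0$, we have $\pi\{\theta':\|\theta'-\theta\|\le\varepsilon\}\ge c\varepsilon^p$ for all $\theta\in\Theta$ and $\varepsilon\le1$.

**A2** The probabilities $P_\theta(y\mid x)$ are bounded away from zero and Lipschitz in $\theta$, uniformly in $x$ and $y$.

### 3.1 The information equality

For $P\in\mathcal P$ and a direction $v$ with $\sum_yv(y)=0$, let $\partial_vS$ be the directional derivative of $S$ in $P$. Define

$$
H(P,v)=-\sum_yv(y)\,\partial_vS(P,y),\qquad J(P,v)=\sum_yP(y)\,\partial_vS(P,y)^2 .
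$$

These are the curvature and the variance in the usual sandwich formula. If $H>0$ then $J>0$. The ratio $H/J$ is the learning rate that calibrates the posterior in the direction $v$ (compare Lyddon et al., 2019).

**Lemma 2.** *For a smooth score, $H(P,v)>0$ for some $(P,v)$. If $H/J$ has the same value $w_0$ at all such pairs, then $(S,w_0)$ is Bayesian.*

The proof is in Appendix A.2. Thus every non-Bayesian update violates the information equality $wJ=H$ somewhere. Such a violation is usually seen as a constant-factor error in the posterior variance. The next construction accumulates it into a polynomially growing error in the posterior odds.

### 3.2 A model on which exploration stops

Fix three pairs $(P_0,v_0)$, $(P_+,v_+)$, $(P_-,v_-)$ with $H>0$, not necessarily distinct. Scale the directions so that each $P+tv$ lies in $\mathcal P$ for $|t|\le1$, and so that $H(P_0+tv_0,v_0)>0$ for $0\le t\le1$. Fix amplitudes $M_+,M_-\ge0$ and an integer $d$.

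The parameter $\theta=(\sigma,\xi,u)$ is uniform on $\{\pm1\}\times[0,1]\times[0,1]^d$. The initial state $(\ell,\omega,\varphi)$ is uniform on $(0,1]\times[-1,1]^d\times[0,2\pi]$. The only decision is made in the first step, among *test*, *decline* and *accept*. Later states record the step, the initial state and this decision.

**Step 1.** *Test* pays $\mathbf 1\{y=y^\circ\}$ for a fixed outcome $y^\circ$. Its outcome law belongs to $\mathcal P$, depends only on $\sigma$, and gives $y^\circ$ probability $1/2+\sigma/4$.

Under the other two actions, the outcome has law $P_0$ if $\sigma=1$ and $P_0+\xi v_0$ if $\sigma=-1$. *Decline* pays $1/2$. *Accept* pays $1/2+\kappa(\chi(y)-\ell)$, where $\sum_yP_0(y)\chi(y)=0$ and $\sum_yv_0(y)\chi(y)=1$. The constant $\kappa>0$ is small enough to keep rewards in $[0,1]$.

**Steps 2 and 3.** These steps pay nothing. Define

$$
f^\pm(u)=\mathbf 1\{\text{accept}\}\,\min\{M_\pm\sqrt\ell,\,1\}\,\cos\!\big(\ell^{-1/6}\langle\omega,u\rangle+\varphi\big).
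$$

The outcome laws are as follows.

| | Step 2 | Step 3 |
|---|---|---|
| $\sigma=1$ | $P_++f^+(u)\,v_+$ | $P_-$ |
| $\sigma=-1$ | $P_+$ | $P_-+f^-(u)\,v_-$ |

Any further steps have outcome law $P_0$ and pay nothing. The model satisfies A1 and A2, and its probabilities have uniformly bounded derivatives in $(\xi,u)$ up to order three.

If $\sigma=1$, testing is optimal, and a policy that never tests loses at least $1/(4\tau)$. If $\sigma=-1$, it is optimal to accept when $\ell<\xi$ and to decline otherwise, so $V_\theta^*=(1+\kappa\xi^2)/(2\tau)$. When all draws in episode $k$ have $\sigma=-1$, ETS follows this rule with $\xi$ replaced by the sample mean $\bar\xi_k$.

**A reference process.** We first study a modified process. Its draws come from $\pi_k(\cdot\mid\sigma=-1)$, and its outcomes in the three steps have laws $P_0$, $P_+$ and $P_-$. Put

$$
z_k=\ell_k\mathbf 1\{\ell_k<\bar\xi_k\},\qquad T_k=\sum_{j\le k}z_j .
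$$

Suppose that $w_k$ lies in a compact interval $I\subset(0,\infty)$ and that $n_ke^{\lambda_k}\le Ck^b$.

**Lemma 3 (The posterior as a clock).** *There are constants $c_1,c_2>0$, depending only on $S,P_0,v_0$ and $I$, such that in the reference process, almost surely for all large $k$,*

$$
c_1\log k\le T_k\le c_2\log k,\qquad z_k\le k^{-1/8}.
$$

The proof is in Appendix A.3. Although the environment is the same in every episode, the agent's own actions probe it at finer and finer scales.

For the next lemma, fix step 2 or step 3. Write $P$ and $M$ for its base law and amplitude. Write $Y_k$ and $f_k$ for its outcome and perturbation in episode $k$.

**Lemma 4 (Multiplicative chaos).** *Let $g:[-1,1]\times\mathcal Y\to(0,\infty)$ be twice continuously differentiable in $t$, with $g(0,\cdot)=1$ and*

$$
\mathbb E_Pg(t,Y)=1+\beta t^2+O(|t|^3).
$$

*Put $\gamma=\mathbb E_P[\partial_tg(0,Y)^2]$. If $d>48c_2\gamma M^2$, then in the reference process*

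$$
e^{-\beta M^2T_k/2}\int_{[0,1]^d}\prod_{j\le k}g(f_j(u),Y_j)\,du
$$

*converges almost surely to a limit in $(0,\infty)$.*

The proof, in Appendix A.4, adapts the second-moment method for multiplicative chaos (Kahane, 1985). Random Fourier features (Rahimi and Recht, 2007) serve to decorrelate distinct values of $u$.

A likelihood ratio has $\beta=0$, so the true evidence from these steps stays bounded. An exponentiated score has $\beta=w(wJ-H)/2$. The generalized evidence then drifts polynomially in $k$, with an exponent that the amplitude can make arbitrarily large. A related variance-ratio effect on logarithmic terms occurs in prequential coding (Grünwald and de Rooij, 2005).

**Theorem 5.** *Let $S$ be a smooth score. Let $I\subset(0,\infty)$ be a compact interval, possibly a single point, containing no $w$ for which $(S,w)$ is Bayesian. Let $b\ge0$ and $\tau\ge3$. Then there is a model of the above form on which every adaptive ETS agent with $w_k\in I$ and $n_ke^{\lambda_k}\le Ck^b$, for some constant $C$, satisfies*

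$$
\inf_{K\ge1}\operatorname{BR}(K)/K>0 .
$$

*Indeed, with positive probability testing is optimal and the agent never tests.*

The proof is in Appendix A.5. The theorem covers the Brier and spherical scores, and the log score at every $w\ne1$. It also covers the energy score and strictly proper kernel scores, since on two-point laws these reduce to the Brier score. For scores other than the log score and its multiples, the interval $I$ is arbitrary.

## 4 ETS with an optimistic generalized posterior

We now show that any tilt beyond the range of Theorem 5 is enough, provided it is $o(k)$. The result also covers likelihood-free models, under the following alternative to A2.

**A3** The set $\mathcal Y$ is a compact subset of a Euclidean space. The map $\theta\mapsto P_\theta(\cdot\mid x)$ is Lipschitz in the Wasserstein distance $W_1$, uniformly in $x$. The reward $r(x,y)$ plus the expected remaining reward under $(\theta,\mu)$ is Lipschitz in $y$, uniformly in $x$, $\theta$ and $\mu\in\Pi$.

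By backward induction, A3 holds for a bounded generator that is Lipschitz in its weights, state and action, together with Lipschitz rewards and state updates and a uniformly Lipschitz policy class. It does not require densities or identifiability.

**Theorem 6.** *Assume A1, and either A2 with a smooth score or A3 with the energy score. Let $w>0$ and $n,\tau\ge1$ be arbitrary, and let $\lambda_k=o(k)$ be deterministic. Then*

$$
\sup_{\theta^*\in\Theta}\operatorname{Regret}_{\theta^*}(K)\le C\sum_{k\le K}\min\Big\{1,\frac{\log(k+1)}{\lambda_k}\Big\}+o(K).
$$

*If A2 holds and $(S,w)$ is Bayesian, then $\operatorname{BR}(K)=o(K)$ for every such tilt, including $\lambda_k=0$.*

The proof is in Appendix B. It uses confidence widths in the manner of Russo and Van Roy (2014). Averaging needs an extra argument, because a compromise between optimistic models need not be optimistic.

**Theorem 7 (Dichotomy).** *Fix $w>0$, $n\ge1$ and $\tau\ge3$. Let $\lambda_k=o(k)$ be a nonnegative sequence such that $\lambda_k/\log k$ has a limit in $[0,\infty]$.*

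1. *For a smooth score $S$, ETS has $\operatorname{BR}(K)=o(K)$ on every model satisfying A1 and A2 if and only if*
$$
(S,w)\text{ is Bayesian}\qquad\text{or}\qquad\lambda_k/\log k\to\infty .
$$
2. *For the energy score, ETS has $\operatorname{BR}(K)=o(K)$ on every model satisfying A1 and A3 if and only if $\lambda_k/\log k\to\infty$.*

*Proof.* Sufficiency is Theorem 6. If the limit is finite, then $ne^{\lambda_k}\le Ck^b$ for some $b$ and $C$. Necessity in part 1 follows from Theorem 5 with $I=\{w\}$. In part 2 it follows from Proposition 1, whose model satisfies A1 and A3 and can be padded with uninformative steps. ∎

The Bayesian branch can also be used without a transition likelihood. Reduce each episode to one random bit, whose success probability is $1/4$ plus half the average reward. This is a form of noisy approximate Bayesian computation (Fearnhead and Prangle, 2012). Under the assumptions of Theorem 6, it yields a one-step model with action space $\Pi$ that satisfies A2, by (B3) below. Its likelihood has an unbiased estimate from a single simulated episode. Hence, without a tilt, exact inference from one bit per episode always gives sublinear Bayesian regret, while the energy score on the full trajectories does not.

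## 5 Conclusion

Strict propriety and a correct prior do not make a generalized posterior safe for exploration. Within the family (1), a general no-regret guarantee requires either Bayes' rule or an optimistic tilt of more than logarithmic size, and either one is sufficient.

Our results assume exact sampling and planning. The counterexamples are worst-case constructions with possibly small constants, so they do not show how often the failure occurs for standard network priors. Theorem 6 gives no explicit rate for its $o(K)$ term. Optimal rates for the energy score, and the corresponding threshold under misspecification, are not addressed here.

## Appendix A. Proofs related to the failure of exploration

Throughout the appendices, $c$ and $C$ denote positive constants that may change from line to line. In this appendix we write

$$
O_k=\pi_k(\sigma=1)/\pi_k(\sigma=-1).
$$

Given the past, all draws in episode $k$ have $\sigma=-1$ with probability $(1+O_k)^{-n_k}\ge e^{-n_kO_k}$.

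### A.1 Proof of Proposition 1

Let the truth be $(1,u^*)$, and suppose that the first $m=k-1$ episodes were safe. For either sign, the excess score of $u$ over $u^*$ at a first-step outcome $(u^*,z)$ is

$$
2\,\mathbb E\Big[\sqrt{\|u-u^*\|^2+\|Z-z\|^2}-\|Z-z\|\Big].
$$

This is nonnegative and at most $\|u-u^*\|^2\,\mathbb E\|Z-z\|^{-1}\le4\|u-u^*\|^2$. The second-step score is $2\|u-u^*\|$ if $\sigma=1$ and zero if $\sigma=-1$. Hence, uniformly in $u^*$,

$$
O_k\le e^{\lambda_k}\,
\frac{\int_{[0,1]^d}e^{-2w_km\|u-u^*\|}\,du}{\int_{[0,1]^d}e^{-4w_km\|u-u^*\|^2}\,du}
\le Ce^{\lambda_k}\,\frac{(1+w_km)^{-d}}{(1+w_km)^{-d/2}} .
$$

It follows that $n_kO_k\le Ck^{b-\delta d/2}$, which is summable. So with probability bounded below, every draw in every episode has $\sigma=-1$. On this event the agent always plays safe and loses $1/4$ per episode. ∎

### A.2 Proof of Lemma 2

Propriety gives the first-order condition

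$$
\sum_yP(y)\,\partial_vS(P,y)=0.\tag{2}
$$

The function $G(P)=-\sum_yP(y)S(P,y)$ is strictly convex, by strict propriety. By (2), $\partial_vG=-\sum_yv(y)S(P,y)$. Its Hessian is therefore

$$
G''(v,v')=-\sum_yv(y)\,\partial_{v'}S(P,y),
$$

and $H(P,v)=G''(v,v)$.

Let $\Omega\subset\mathcal P$ be the open set on which $G''$ is positive definite. To see that it is nonempty, fix $P^\circ$ and a small ball around it, and subtract from $G$ its tangent plane at $P^\circ$. The result vanishes at $P^\circ$ and is bounded away from zero on the boundary. After subtracting $\varepsilon\|P-P^\circ\|^2$ with $\varepsilon$ small, the minimum over the ball is still interior. At that minimum $G''(v,v)\ge2\varepsilon\|v\|^2$. This proves the first claim.

Now suppose that $H=w_0J$ whenever $H>0$. For $P\in\Omega$, polarization gives

$$
\sum_y\big[w_0P(y)\,\partial_vS(P,y)+v(y)\big]\,\partial_{v'}S(P,y)=0\qquad\text{for all }v,v'.
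$$

The map $v'\mapsto\partial_{v'}S(P,\cdot)$ is injective because $G''$ is definite. By (2) and a dimension count, its range is the space of functions with $P$-mean zero. The bracket also sums to zero over $y$. It is thus orthogonal to every function, so

$$
w_0\,\partial_vS(P,y)=-v(y)/P(y)\qquad\text{on }\Omega.\tag{3}
$$

Consequently $w_0G''(v,v)=\sum_yv(y)^2/P(y)$ on $\Omega$, and by continuity on its closure in $\mathcal P$. Hence $\Omega$ is closed as well as open, and $\Omega=\mathcal P$. Integrating (3) shows that $(S,w_0)$ is Bayesian. ∎

### A.3 Proof of Lemma 3

Let $m=k-1$. Let $\hat P_m$ be the empirical law of the first-step outcomes, which are i.i.d. with law $P_0$, and put $N_m=\sqrt m\,\|\hat P_m-P_0\|$.

**Fluctuations of the data.** For fixed $y$, the variable $R_m=m(\hat P_m(y)-P_0(y))$ is a sum of independent centred terms bounded by one. So $\mathbb ER_m^2\le m$ and $\mathbb ER_m^4\le3m^2$. For $i\le j$,

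$$
\operatorname{Cov}(R_i^2,R_j^2)=\operatorname{Var}(R_i^2)\le3i^2 .
$$

Thus $\sum_{m\le k}R_m^2/m^2$ has mean at most $1+\log k$ and variance at most $6(1+\log k)$. Apply Chebyshev's inequality and Borel–Cantelli along $k=\lceil e^{i^2}\rceil$, and interpolate by monotonicity. Almost surely, for large $k$,

$$
\sum_{m\le k}\frac{1+N_m^2}{m}\le C\log k,
\qquad
\sum_{m\le k}\frac1{m(1+N_m^2)}\ge c\log k.\tag{4}
$$

The second bound follows from the first by Cauchy–Schwarz. We also have $\sup_m\mathbb EN_m^4<\infty$.

**The posterior of $\xi$.** Given $\sigma=-1$, the posterior factorizes in $\xi$ and $u$. The variable $X=\sqrt m\,\xi$ has a density proportional to $e^{-U}$ on $[0,\sqrt m]$. By (2), applied at $P_0+\xi v_0$,

$$
U'(x)=w_k\,x\,H\big(P_0+xv_0/\sqrt m,\;v_0\big)+O(N_m)-\frac{\lambda_k\kappa x}{\tau m}.
$$

Since $\lambda_k=O(\log k)$, for large $k$ we obtain

$$
cx-CN_m\le U'(x)\le Cx+CN_m .
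$$

Write $\mathbb E_k$ for expectation given the past. Integration by parts gives $\mathbb E_k[X^3U'(X)]\le3\,\mathbb E_kX^2$, because the boundary term is nonpositive. Hence $c\,\mathbb E_kX^4\le3\,\mathbb E_kX^2+CN_m\mathbb E_kX^3$, and so

$$
\mathbb E_kX^4\le C(1+N_m)^4.\tag{5}
$$

For a lower bound, let $\eta=1/(1+N_m)$. On $[0,2\eta]$ the function $U$ varies by at most a constant. The mass of $[\eta,2\eta]$ is therefore at least a constant times the mass of $[0,\eta]$. It follows that $X\ge\eta$ with probability bounded below, and

$$
\mathbb E_kX\ge c/(1+N_m).\tag{6}
$$

**The sum $T_k$.** We have $\mathbb E_kz_k=\frac12\mathbb E_k\bar\xi_k^2$. Whatever $n_k$ is, this lies between $(\mathbb E_kX)^2/(2m)$ and $\mathbb E_kX^2/(2m)$. By (4)–(6), the sum $\sum_{j\le k}\mathbb E_jz_j$ eventually lies between two positive constant multiples of $\log k$.

Since $0\le z_j\le1$, the conditional variance of $z_j$ is at most its conditional mean. A square-integrable martingale converges if its predictable variation is finite, and is of smaller order than that variation otherwise (Williams, 1991, §§12.13–12.14). Hence $T_k/\sum_{j\le k}\mathbb E_jz_j\to1$ almost surely.

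Finally, by (5) and Jensen's inequality,

$$
\mathbb P(z_k>k^{-1/8})\le k^{1/2}\,\mathbb E\bar\xi_k^4\le Ck^{-3/2}.
$$

Borel–Cantelli completes the proof. ∎

### A.4 Proof of Lemma 4

**One factor.** Put $a_k=\min\{M\sqrt{z_k},1\}$. Condition on the past and on $z_k$. Then $\omega_k,\varphi_k,Y_k$ are independent and have their original laws. Since the phase is uniform, the conditional mean $\bar g_k$ of $g(f_k(u),Y_k)$ does not depend on $u$, and

$$
\bar g_k=1+\beta a_k^2/2+O(a_k^3).\tag{7}
$$

For $|t|,|t'|\le a$, we have

$$
\mathbb E_P[g(t,Y)g(t',Y)]=1+\beta(t^2+t'^2)+\gamma tt'+O(a^3).
$$

Let $\Delta=\|u-u'\|_\infty$ and $\operatorname{sinc}x=\sin(x)/x$. For $z_k>0$, averaging over $\varphi_k$ and $\omega_k$ gives

$$
\big|\mathbb E f_k(u)f_k(u')\big|
=\frac{a_k^2}2\prod_{i=1}^d\Big|\operatorname{sinc}\frac{u_i-u_i'}{z_k^{1/6}}\Big|
\le\frac{a_k^2}2\min\{1,z_k^{1/6}/\Delta\}.
$$

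The normalized factors $h_k(u)=g(f_k(u),Y_k)/\bar g_k$ therefore have conditional mean one, and conditionally

$$
\mathbb E[h_k(u)h_k(u')]\le
\exp\Big\{\tfrac12\gamma M^2z_k\min\{1,z_k^{1/6}/\Delta\}+Cz_k^{3/2}\Big\}.\tag{8}
$$

**Localization.** For $B\ge1$, let $\nu$ be the first $k$ at which $T_k>c_2\log k+B$ or $z_k>Bk^{-1/8}$. The event $\{k<\nu\}$ is determined by the past and $z_k$. By Lemma 3, $\mathbb P(\nu=\infty)\to1$ as $B\to\infty$. It is therefore enough to fix $B$ and work on $\{\nu=\infty\}$. Constants may now depend on $B$.

Summing over dyadic blocks gives

$$
\sum_{i<k<\nu}z_kk^{-1/96}\le\varepsilon_i
$$

for a deterministic sequence $\varepsilon_i\to0$. For $k<\nu$ we have $z_k^{1/2}\le Ck^{-1/96}$. If also $k>\Delta^{-96}$, then $z_k^{1/6}/\Delta\le Ck^{-1/96}$. The indices $k<\nu$ with $k\le\Delta^{-96}$ satisfy $\sum z_k\le96c_2\log(1/\Delta)+B$. Hence the exponents in (8), summed over $i<k<\nu$, are bounded by the deterministic quantity

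$$
C\varepsilon_i+\big(48c_2\gamma M^2\log(1/\Delta)+C\big)\,\mathbf 1\{\Delta^{-96}>i\}.\tag{9}
$$

**Positivity.** Define the nonnegative martingales

$$
L_k^{(i)}=\int_{[0,1]^d}\prod_{i<j\le k,\;j<\nu}h_j(u)\,du ,
$$

which have mean one. The product of the terms $h_j(u)h_j(u')$, each divided by the right side of (8), is a supermartingale. So (9) gives, for $i\ge1$,

$$
\sup_k\mathbb E\big(L^{(i)}_k\big)^2\le
e^{C\varepsilon_i}\Big(1+C\iint_{\Delta<i^{-1/96}}\Delta^{-48c_2\gamma M^2}\,du\,du'\Big).
$$

Because $d>48c_2\gamma M^2$, the right side is finite and tends to one as $i\to\infty$. The limits $L_\infty^{(i)}$ thus have mean one and variance tending to zero. In particular $\mathbb P(L^{(i)}_\infty=0)\to0$.

Each factor $h_j$ lies between two positive constants, so $L_\infty^{(0)}$ and $L_\infty^{(i)}$ vanish together. Hence $0<L_\infty^{(0)}<\infty$ almost surely.

Finally, on $\{\nu=\infty\}$ we have $\sum_kz_k^{3/2}<\infty$, and $a_k^2=M^2z_k$ eventually. By (7), the sequence $\sum_{j\le k}\log\bar g_j-\beta M^2T_k/2$ converges. ∎

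### A.5 Proof of Theorem 5

Write $H_\pm$ and $J_\pm$ for the values of $H$ and $J$ at $(P_\pm,v_\pm)$, and define

$$
g_w^\pm(t,y)=\exp\{-w[S(P_\pm+tv_\pm,y)-S(P_\pm,y)]\}.
$$

By (2), the $P_\pm$-mean of the bracket has derivative $tH(P_\pm+tv_\pm,v_\pm)$ in $t$. That mean is therefore $H_\pm t^2/2+O(|t|^3)$. So $g_w^\pm$ has the form required in Lemma 4, with

$$
\beta_\pm(w)=\tfrac12w(wJ_\pm-H_\pm),\qquad\gamma_\pm(w)=w^2J_\pm .
$$

The likelihood ratio $1+tv_+(y)/P_+(y)$ also has this form, with $\beta=0$.

**Choice of the model.** Fix $(P_0,v_0)$, which determines $c_1$ and $c_2$. We choose the remaining pairs and the amplitudes so that

$$
\Gamma(w):=\tfrac12\big(\beta_+(w)M_+^2-\beta_-(w)M_-^2\big)\le-\frac{b+3}{c_1}\qquad\text{for all }w\in I.\tag{10}
$$

Suppose first that $H/J$ takes two different values. Pick pairs with $H_+/J_+>H_-/J_-$, and set $M_\pm^2=A/J_\pm$. Then

$$
\Gamma(w)=-\frac{wA}4\Big(\frac{H_+}{J_+}-\frac{H_-}{J_-}\Big),
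$$

and (10) holds for large $A$.

Otherwise $H/J$ is a constant $w_0$, and Lemma 2 shows that $w_0\notin I$. In this case $\beta_\pm(w)=\frac12wJ_\pm(w-w_0)$. If $I$ lies below $w_0$, take $M_-=0$ and $M_+$ large. If $I$ lies above $w_0$, take $M_+=0$ and $M_-$ large.

Finally, take $d$ so large that Lemma 4 applies to the likelihood ratio and to $g_w^\pm$ for every $w\le2\max I$.

**The odds in the reference process.** Let $Z_k^\pm(w)$ be the integral in Lemma 4 for $g_w^\pm$. Almost surely, for every rational $w\in(0,2\max I)$,

$$
\frac{\log Z_k^\pm(w)}{T_k}\to\tfrac12\beta_\pm(w)M_\pm^2 .
$$

The left side is convex in $w$. Finite convex functions that converge on a dense subset of an open interval converge uniformly on compact subsets (Rockafellar, 1970, Theorem 10.8). The convergence is thus uniform on $I$.

Let $Y_j^0$ be the first-step outcome of episode $j$. With $w=w_{k+1}$, the definition of the model gives

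$$
O_{k+1}\le
\frac{e^{\lambda_{k+1}}\,Z_k^+(w)}
{Z_k^-(w)\int_0^1\exp\big\{-w\sum_{j\le k}[S(P_0+\xi v_0,Y_j^0)-S(P_0,Y_j^0)]\big\}\,d\xi}.
$$

Restricting to $\xi\le1/k$ shows that the last integral is at least $c/k$. By (10) and Lemma 3, almost surely

$$
n_{k+1}O_{k+1}\le Ck^{b+1}\exp\{(\Gamma(w_{k+1})+o(1))T_k\}\le k^{-2+o(1)} .
$$

Hence $\sum_kn_kO_k<\infty$ almost surely in the reference process.

**Return to the actual process.** Let

$$
\Lambda_K=\int_{[0,1]^d}\prod_{k\le K}\Big(1+f_k^+(u)\,\frac{v_+(Y_k^+)}{P_+(Y_k^+)}\Big)\,du,
$$

where $Y_k^+$ is the second-step outcome. Given $\sigma^*=1$, the actual process differs from the reference process only in the law of these outcomes and in the conditioning of the draws. Therefore

$$
\mathbb P\big(\text{all draws in episodes }1,\dots,K\text{ have }\sigma=-1\;\big|\;\sigma^*=1\big)
=\mathbb E_{\rm ref}\Big[\Lambda_K\prod_{k\le K}(1+O_k)^{-n_k}\Big].
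$$

By Lemma 4, $\Lambda_K\to\Lambda_\infty>0$ almost surely. By Fatou's lemma, the limit of the displayed probabilities is at least

$$
q=\mathbb E_{\rm ref}\big[\Lambda_\infty\,e^{-\sum_kn_kO_k}\big]>0 .
$$

So with probability at least $q/2$, testing is optimal and the agent never tests. This gives $\operatorname{BR}(K)\ge qK/(8\tau)$ for every $K$. ∎

## Appendix B. Regret of ETS with an optimistic posterior

We prove Theorem 6. Fix $\theta^*$. All constants and all $o(K)$ terms below are uniform in $\theta^*$. Define

$$
\psi_\theta(x,y)=S(P_\theta(\cdot\mid x),y)-S(P_{\theta^*}(\cdot\mid x),y),
\qquad
D_\theta(x)=\mathbb E_{\theta^*}[\psi_\theta(x,Y)\mid x]\ge0 .
$$

### B.1 Properties of the score

In both settings of the theorem the following bounds hold, the last for every $\eta>0$:

$$
|\psi_\theta-\psi_{\theta'}|\le C\|\theta-\theta'\|,\tag{B1}
$$

$$
\mathbb E_{\theta^*}[\psi_\theta^2\mid x]\le CD_\theta(x),\tag{B2}
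$$

$$
|V_\theta^\mu-V_{\theta'}^\mu|\le C\|\theta-\theta'\|,\tag{B3}
$$

$$
|V_\theta^\mu-V_{\theta^*}^\mu|\le\eta+C_\eta\,\mathbb E_{\theta^*}^\mu\sum_{t\le\tau}D_\theta(x_t).\tag{B4}
$$

**Proof of (B1).** Under A2, the score is Lipschitz on compact subsets of $\mathcal P$. Under A3, we have $|S_E(P,y)-S_E(Q,y)|\le4W_1(P,Q)$. In particular $\psi_\theta$ is bounded.

**Proof of (B2).** Put $P=P_{\theta^*}(\cdot\mid x)$. Under A2, for $Q$ in a neighbourhood of $P$ of fixed radius, two uses of propriety give

$$
\mathbb E_Q\psi_\theta\ge\mathbb E_Q[S(Q,Y)-S(P,Y)]
\ge\sum_y(Q-P)(y)\,[S(Q,y)-S(P,y)]\ge-C\|Q-P\|^2 .
$$

Let $\psi^\circ$ be $\psi_\theta(x,\cdot)$ minus its unweighted average over $\mathcal Y$. Take $Q=P-\varepsilon\psi^\circ$, with $\varepsilon$ a small constant. This gives $D_\theta\ge(\varepsilon-C\varepsilon^2)\|\psi^\circ\|^2$. Since $\mathbb E_P\psi_\theta^2\le\|\psi^\circ\|^2+D_\theta^2$, the claim follows.

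Under A3, there is a map $\Phi$ into a Hilbert space with $\|\Phi(y)-\Phi(y')\|^2=\|y-y'\|$ (Schoenberg, 1938). Then $S_E(Q,y)=2\|\mathbb E_Q\Phi-\Phi(y)\|^2$. Let $h$ be the difference between the means of $\Phi$ under $P_\theta(\cdot\mid x)$ and under $P$. We have $D_\theta=2\|h\|^2$ and $|\psi_\theta|\le C\|h\|$, which gives the claim.

**Proof of (B3) and (B4).** Give a finite $\mathcal Y$ the discrete metric. Replacing the transition laws one step at a time yields

$$
|V_\theta^\mu-V_{\theta'}^\mu|\le C\,\mathbb E_{\theta'}^\mu\sum_{t\le\tau}W_1\big(P_\theta(\cdot\mid x_t),P_{\theta'}(\cdot\mid x_t)\big),
$$

which gives (B3). All the transition laws lie in a $W_1$-compact set. On that set the score divergence $D$ is continuous and vanishes only on the diagonal. Hence $W_1\le\eta+C_\eta D$ for every $\eta>0$, which gives (B4).

### B.2 Concentration and optimism

Let $X_j(\theta)$ be the sum of $\psi_\theta$ over episode $j$. Given the past and $\mu_j$, its mean is

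$$
e_j(\theta)=\mathbb E_{\theta^*}^{\mu_j}\sum_{t\le\tau}D_\theta(x_t).
$$

Put $E_k(\theta)=\sum_{j<k}e_j(\theta)$. The variable $X_j$ is bounded, and by (B2) its conditional second moment is at most $Ce_j$. For a small constant $\eta>0$, the process $\exp\{\eta\sum_{j<k}(e_j/2-X_j)\}$ is therefore a supermartingale.

Apply Markov's inequality on a $1/k$-net of $\Theta$, which has $O(k^p)$ points, and extend to $\Theta$ by (B1). With probability at least $1-k^{-2}$,

$$
\mathcal{PS}_k(\theta)-\mathcal{PS}_k(\theta^*)\ge\tfrac12E_k(\theta)-C\log(k+1)\qquad\text{for all }\theta .
$$

On the ball of radius $1/k$ around $\theta^*$, the exponent in (1) varies by at most a constant, by (B1), (B3) and $\lambda_k=O(k)$. By A1, this ball has prior mass at least $ck^{-p}$. So, on the same event,

$$
\frac{d\pi_k}{d\pi}(\theta)\le(k+1)^{C_0}\exp\Big\{-\frac w2E_k(\theta)+\lambda_k(V_\theta^*-V_{\theta^*}^*)\Big\}.\tag{11}
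$$

Define

$$
\alpha_k=\frac2w\big\{\lambda_k+(C_0+2)\log(k+1)\big\}=o(k),
\qquad
\Theta_k=\{\theta:E_k(\theta)\le\alpha_k\}.
$$

Then $\theta^*\in\Theta_k$, and (11) gives

$$
\mathbb E\,\pi_k(\Theta\setminus\Theta_k)\le2k^{-2}.\tag{12}
$$

It also gives $\int e^{\lambda_k(V^*_{\theta^*}-V^*_\theta)}\,\pi_k(d\theta)\le(k+1)^{C_0}$. By Jensen's inequality,

$$
G_k:=\mathbb E\int(V^*_{\theta^*}-V^*_\theta)\,\pi_k(d\theta)
\le C\min\Big\{1,\frac{\log(k+1)}{\lambda_k}\Big\}+k^{-2}.\tag{13}
$$

### B.3 The widths are sublinear

Let $\operatorname{wid}_k(\mu)=\sup_{\theta\in\Theta_k}|V_\theta^\mu-V_{\theta^*}^\mu|$. We claim that, uniformly over all histories,

$$
\sum_{k\le K}\operatorname{wid}_k(\mu_k)=o(K).\tag{14}
$$

By (B4), it suffices to prove the same for $\sum_{k\le K}\sup_{\Theta_k}e_k$. Fix $\varepsilon>0$. By (B1), we can partition $\Theta$ into finitely many cells, on each of which every $e_j$ varies by at most $\varepsilon/2$.

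Whenever some $\theta\in\Theta_k$ has $e_k(\theta)>\varepsilon$, charge episode $k$ to the cell of one such $\theta$. If that cell was charged $m$ times before, then $\alpha_k\ge E_k(\theta)\ge m\varepsilon/2$. So each cell is charged at most $1+2\max_{k\le K}\alpha_k/\varepsilon=o(K)$ times. The sum is thus at most $\varepsilon K+o(K)$, which proves (14).

### B.4 Averaging over posterior draws

Fix $\varepsilon\in(0,1)$ and partition $\Theta$ into $N$ cells of diameter at most $\varepsilon$. Condition on the past, and let $\theta_1,\dots,\theta_n$ be the agent's draws in episode $k$.

For comparison, draw $\theta_1'\sim\pi_k$ independently. Then draw $\theta_2',\dots,\theta_n'$ independently from $\pi_k$ conditioned on the cell of $\theta_1'$. Each $\theta_i'$ has law $\pi_k$. Let $\mu'$ be the policy that ETS would choose for this second tuple. If all $2n$ parameters lie in $\Theta_k$, then

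$$
\begin{aligned}
V_{\theta^*}^{\mu_k}
&\ge\frac1n\sum_iV_{\theta_i}^{\mu_k}-\operatorname{wid}_k(\mu_k)
\;\ge\;\frac1n\sum_iV_{\theta_i}^{\mu'}-\operatorname{wid}_k(\mu_k)\\
&\ge\frac1n\sum_iV_{\theta_i'}^{\mu'}-2\operatorname{wid}_k(\mu')-\operatorname{wid}_k(\mu_k)\\
&\ge V_{\theta_1'}^*-C\varepsilon-2\operatorname{wid}_k(\mu')-\operatorname{wid}_k(\mu_k).
\end{aligned}
$$

The second inequality uses the optimality of $\mu_k$ for its tuple. The last uses the optimality of $\mu'$ for its tuple, together with (B3).

Cells of posterior mass below $\varepsilon/N$ have total mass at most $\varepsilon$. On the other cells, the law of the second tuple has density at most $(N/\varepsilon)^{n-1}$ with respect to $\pi_k^{\otimes n}$. Widths are at most one, so

$$
\mathbb E\operatorname{wid}_k(\mu')\le\varepsilon+(N/\varepsilon)^{n-1}\,\mathbb E\operatorname{wid}_k(\mu_k).
$$

By (12), the probability that any of the $2n$ parameters lies outside $\Theta_k$ is at most $4nk^{-2}$. Summing over $k$ and using (14), we obtain

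$$
\operatorname{Regret}_{\theta^*}(K)\le\sum_{k\le K}G_k+C\varepsilon K+o(K).
$$

Since $\varepsilon$ is arbitrary,

$$
\operatorname{Regret}_{\theta^*}(K)\le\sum_{k\le K}G_k+o(K).\tag{15}
$$

Together with (13), this proves the first assertion of Theorem 6.

Suppose finally that $(S,w)$ is Bayesian and $\theta^*\sim\pi$. The untilted posterior is then the conditional law of $\theta^*$ given the past. Tilting by $e^{\lambda_kV_\theta^*}$ cannot decrease the mean of $V_\theta^*$. Hence $\int G_k\,\pi(d\theta^*)\le0$ for every $k$, and integrating (15) gives $\operatorname{BR}(K)=o(K)$. ∎
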